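# Sig-DEG without Early Stopping: Optimal and Dimension-Free Pathwise Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sig-DEG distils a stochastic diffusion sampler into a recurrent network that reads two Gaussian features of the driving noise per step. Its universality theorem gives pathwise error $O(\delta\log(1/\delta))$ at mesh $\delta$. For diffusion teachers, that theorem requires bounded data and early stopping. We remove both requirements and reach the optimal order. For every log-concave law on $\mathbb R^d$ with covariance at most the identity, $N$ steps reproduce the teacher's sample with error $O(\sqrt d\,N^{-3/2})$. The constant is independent of the law, the dimension and the time horizon, and a matching lower bound holds for all estimators using these features. We also prove a bound for arbitrary data. It gives order $3/2$ for finite log-concave mixtures, with no dimension dependence in the per-coordinate error for Gaussian mixtures. It gives order $3/2-o(1)$ for all rectifiable laws, with no regularity of their densities.

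## 1 Introduction

A diffusion model generates data by solving a stochastic differential equation (SDE) that starts from noise [20]. To make this cheaper, Ge et al. [9] introduced Sig-DEG, a student network that follows the teacher's trajectory on a coarse grid. On each cell the student sees only the *partial signature* of the teacher's Brownian motion, namely its increment and its time integral. The main theorem of [9] states that, with any prescribed probability, some Sig-DEG stays within $C\delta\log(eT/\delta)$ of the teacher.

For regular coefficients, classical Taylor schemes already have strong order $3/2$ [12]. The difficulty is that diffusion teachers are not regular. Their drift can become singular as the noise vanishes, which is why [9] assumes bounded data and stops at a positive noise level. Moreover, both arguments use Grönwall's inequality. Their constants are exponential in a Lipschitz constant that can diverge as the stopping level decreases.

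We take a different route. We first show that Sig-DEG is, within a factor of two, as good as any estimator built from the same features. It then suffices to bound the sensitivity of the teacher to the unobserved noise. This can be done along exact teacher trajectories, without any stability estimate for a numerical scheme.

**Contributions.**

1. We prove the factor-two comparison on every partition, without regularity assumptions (Theorem 1).
2. We prove a pathwise bound for arbitrary data, up to zero noise (Theorem 3). We apply it to Gaussian mixtures, log-concave mixtures and rectifiable laws (Corollary 4).
3. For log-concave data, we determine the worst-case error up to constants, jointly in the dimension and the number of steps. It is $\sqrt d\,N^{-3/2}$ (Theorem 5).

## 2 Related Work

### 2.1 Distillation and Discretization of Diffusion Models

The closest result is the universality theorem of [9]. Itô maps [17] and strong stochastic flow maps [14] also learn solution maps from finitely many Brownian features. The convergence results of [14] concern regular SDEs as the number of features grows.

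For training-free samplers, Pfarr, Timofte and Werner [18] analyse higher-order schemes under regularity and convexity hypotheses. Stéphanovitch [21] obtains Wasserstein error $\sqrt d/N$, up to logarithms, for Hölder perturbations of strongly log-concave laws. Dimension-free distributional bounds are known for approximate isotropic Gaussian mixtures [13] and in terms of entropy [1]. These sampling guarantees compare laws and count score evaluations. Like [9], we compare trajectories under the same Brownian path and ask what a student can express. We know of no earlier pathwise bound of order $3/2$, up to zero noise, for the general classes treated here.

### 2.2 Strong Approximation and Stochastic Localization

The proofs use several known ideas.

- Splitting Brownian motion into a parabola and an independent residual is due to Foster, Lyons and Oberhauser [8].
- Resampling unobserved noise is the "coupling of noise" used for lower bounds in [16, 7]. We also use it to construct the student.
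- Interpolation by Gaussian rotation is the Maurey–Pisier argument [19].
- Mikulincer and Shenfeld [15] bound the derivative of the solution map through the covariance process of stochastic localization [6]. We additionally need the time regularity of this derivative.
- The covariance evolution was used for discretization bounds in [3], and our entropy identity is a form of Duncan's formula [5].

Uniformity in the horizon in Theorem 5 relies on Guan's covariance bound [10, 11].

## 3 Preliminaries

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms and $\|\cdot\|$ for the operator norm.

### 3.1 Diffusion Model

Time $s\in[0,T]$ runs in the direction of generation, and a dot denotes $d/ds$. Let $\beta\in C^2([0,T])$ satisfy
$$\kappa^{-1}\le\beta\le\kappa,\qquad |\dot\beta|+|\ddot\beta|\le\kappa .$$
Put $\alpha(s)=\exp(-\frac12\int_s^T\beta)$ and assume $\alpha(0)^2\le\frac12$. **Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $\kappa$.** Note that $T\gtrsim1$.

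Let $X\sim\nu$, where $\nu$ is any probability law on $\mathbb R^d$. For $s<T$, let $p_s$ be the density of $\alpha(s)X+\sqrt{1-\alpha(s)^2}\,G$, with $G$ an independent standard Gaussian. The teacher is the variance-preserving reverse SDE
$$dY_s=\beta(s)\big(\tfrac12Y_s+\nabla\log p_s(Y_s)\big)ds+\sqrt{\beta(s)}\,dW_s,\qquad Y_0=\xi\sim p_0, \tag{1}$$
with $\xi$ independent of $W$. Section 4.4 treats Gaussian $\xi$.

We mostly index processes by the signal-to-noise ratio $t$. Set
$$t=\frac{\alpha^2}{1-\alpha^2},\qquad n(t)=\sqrt{t(1+t)},\qquad g=\sqrt\beta\,n(t),\qquad \theta_t=n(t)Y_s,\qquad dB_t=g\,dW_s .$$
Then $\dot t=g^2$, and $t$ increases from $t_0\in[e^{-\kappa T},1]$ to $\infty$.

Let $m$, $A=\nabla_\theta m$ and $S=\nabla_\theta A$ be the mean, covariance and third cumulant of the law proportional to $e^{\langle\theta,x\rangle-t|x|^2/2}\nu(dx)$. A subscript $t$ denotes evaluation at $(t,\theta_t)$. Tweedie's and Itô's formulas give the standard equations
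$$d\theta_t=m_t\,dt+dB_t,\qquad dm_t=A_t\,dB_t,\qquad dA_t=S_t\,dB_t-A_t^2\,dt. \tag{2}$$
By Jensen's inequality,
$$\tfrac t2|m-\theta/t|^2\le-\log\int e^{-t|x-\theta/t|^2/2}\nu(dx).$$
So the smooth function $m$ has linear growth, locally uniformly in $t$. Hence (1) has a unique solution on $[0,T)$ for every continuous driver.

The process $\theta_t$ has the law of $tX+\bar B_t$, where $\bar B$ is a Brownian motion independent of $X$ (see [3, 11]). Thus $Y_T=\lim_{t\to\infty}\theta_t/t$ exists almost surely, and we identify it with $X$. The tilted law above is the conditional law of $X$ given the past.

Two quantities will control the error:
$$V(\tau)=\int_{t_0}^\tau\Big(\|A_t\|-\frac{n'(t)}{n(t)}\Big)_+dt,\qquad
\Gamma=1+\sup_t\Big[(\mathbb E\|tA_t\|^4)^{1/2}+t^{3/2}(\mathbb E|S_t|^2)^{1/2}\Big].$$
The random variable $V$ integrates, along the trajectory, the positive part of the top eigenvalue of the drift Jacobian of (1). The tensors $tA_t$ and $t^{3/2}S_t$ are conditional central moments of the standard Gaussian $\sqrt t(X-\theta_t/t)$. Therefore $\Gamma\le Cd^2$ for every $\nu$.

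### 3.2 Partial Signatures and Sig-DEG

Fix a partition $0=s_0<\dots<s_N=T$, with cells $I_i=[s_i,s_{i+1}]$ of length $h_i$. Write $Y_i=Y_{s_i}$, $t_i=t(s_i)$ and $\Delta_i=\log(t_{i+1}/t_i)$. The partial signature on $I_i$ is
$$PS_i=\Big(h_i,\ W_{s_{i+1}}-W_{s_i},\ \int_{I_i}(W_s-W_{s_i})\,ds\Big),$$
and $PS=(PS_i)_{i<N}$. A **Sig-DEG** is a recursion
$$Z_0=\xi,\qquad Z_{i+1}=Z_i+\mathcal N(Z_i,s_i,PS_i).$$
As in [9], $\mathcal N$ belongs to a fixed class of networks that approximates continuous functions uniformly on compact sets. It may depend on the teacher, the partition and the confidence level.

## 4 Universality of Sig-DEG at the Optimal Rate

### 4.1 Comparison with Arbitrary Estimators

In this subsection the teacher is any sequence
$$Y_0=\xi,\qquad Y_{i+1}=\Phi_i\big(Y_i,(W_s-W_{s_i})_{s\in I_i}\big)$$
with Borel maps $\Phi_i$. This includes (1), Lipschitz SDEs with state-dependent noise, and their fine-grid Euler schemes. Fix weights $\gamma_i\ge0$ and put $|y|_\gamma=\max_i\gamma_i|y_i|$.

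**Theorem 1.** *Suppose a measurable function $\widehat Y$ of $(\xi,PS)$ satisfies $\mathbb P(|Y-\widehat Y|_\gamma\ge\varepsilon)<\eta$. Then some Sig-DEG on the same partition satisfies $\mathbb P(|Y-Z|_\gamma\ge2\varepsilon)<2\eta$.*

The estimator $\widehat Y$ may use future features and unlimited memory. The next statement shows that the same method covers the full setting of [9]. Its exponent is classical.

**Proposition 2.** *Let $dY=\mu(s,Y)ds+\sigma(s)dW$, with $\xi\in L^2$, $\sigma\in C^2$ and $\mu$ continuous. Assume*
$$\|\nabla\mu\|\le L,\qquad \|\nabla\mu(s,y)-\nabla\mu(s',y')\|\le L\big(|y-y'|+(1+|y|)|s-s'|\big).$$
*These conditions on the coefficients follow from (H1)–(H3) of [9]. For every $\eta\in(0,1)$ and every partition of mesh $\delta$, some Sig-DEG has $\max_i|Y_i-Z_i|\le C\eta^{-1/2}\delta^{3/2}$ with probability at least $1-\eta$. Here $C$ depends on the equation.*

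Both proofs are in Appendix A.

### 4.2 Arbitrary Data

From now on the teacher is (1). For $0<\delta\le1$, call a partition **$\delta$-graded** if
$$\Delta_i\le\delta(1+t_i)^{1/8}\qquad\text{whenever }t_i\le\delta^{-3}.$$
These cells have $\Delta_i\le2$. Taking equality, followed by one last step to $T$, gives a $\delta$-graded partition with $N\lesssim T/\delta$.

**Theorem 3 (Universality without early stopping).** *Let $\nu$ be any probability law, $\eta\in(0,1)$ and $\tau\ge1$. Choose $v\ge0$ with $\mathbb P(V(\tau)>v)\le\eta/2$, and let $R\ge\Gamma Te^v/\eta$. On every $\delta$-graded partition with $\delta\le cR^{-2}\tau^{-1/3}$, some Sig-DEG satisfies*
$$\mathbb P\Big(\max_{0\le i\le N}|Y_i-Z_i|\le C\sqrt{d/(\eta\tau)}\Big)\ge1-\eta .$$
*In particular, if one $v$ works for all $\tau$, then for every $\delta\le cR^{-2}$ the error bound can be taken to be*
$$C\eta^{-1/2}R^3\sqrt d\;\delta^{3/2}. \tag{3}$$

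Log-concave laws may be supported on proper affine subspaces. Call $\nu$ *rectifiable* if $\nu=\sum_{k=0}^d\nu_k$, where $\nu_k$ is absolutely continuous with respect to Hausdorff measure $\mathcal H^k$ on a countable union of Lipschitz images of $\mathbb R^k$. This includes all laws with a density, all discrete laws, all densities on $C^1$ submanifolds, and their countable mixtures.

**Corollary 4.**

**(a)** *Let $\nu$ be a mixture of $K$ Gaussians with arbitrary weights and means, and possibly singular covariances $\Sigma_j\preceq I$. Then (3) holds with $R=CT\eta^{-1}K^{C\log(2/\eta)}$.*

**(b)** *For any mixture of $K$ log-concave laws, (3) holds with $R=Cd^2\alpha(0)^{-1}T\eta^{-1}K^{C\log(2/\eta)}$.*

**(c)** *Let $\nu$ be rectifiable, and fix the teacher, $\eta$ and $a>0$. For all sufficiently small $\delta$, every $\delta$-graded partition admits a Sig-DEG with $\max_i|Y_i-Z_i|\le\delta^{3/2-a}$ with probability at least $1-\eta$.*

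In case (a), error $\varepsilon\sqrt d$ with $\varepsilon\le1$ needs only $C(K,\eta)T^3\varepsilon^{-2/3}$ steps, in every dimension. The proofs are in Appendix B.

### 4.3 Log-Concave Data

For log-concave data, a single grid works for all laws and the dependence on $T$ disappears. For $N\ge2$, take the nodes
$$t_i=\max\Big\{t_0,\Big(\frac i{N-i}\Big)^8\Big\},\qquad 0\le i\le N, \tag{4}$$
ignoring cells of length zero.

**Theorem 5 (Sharp dimension-free rate).**

**(a)** *Let $\nu$ be log-concave with covariance $\preceq I$ of rank $r$. For every $\eta\in(0,1)$, some Sig-DEG on the grid (4) satisfies*
$$\mathbb P\Big(\max_i\alpha(s_i)|Y_i-Z_i|\le\frac C{\sqrt\eta}\Big(\frac{\sqrt r}{N^{3/2}}+\frac{\sqrt d}{N^2}\Big)\Big)\ge1-\eta .$$

**(b)** *Let $\nu$ be the law of $d$ independent standard exponential variables. For every partition with at most $N$ cells and every measurable function $\widehat X$ of $(\xi,PS)$,*
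$$\mathbb P\big(|Y_T-\widehat X|\ge c\sqrt d\,N^{-3/2}\big)\ge c .$$

Since $\alpha(T)=1$, part (a) controls the generated sample with weight one. It assumes neither smoothness nor strong convexity, so it applies to uniform laws on convex bodies. Part (b) also shows that the exponent $3/2$ in Corollary 4(b,c) cannot be raised. The proof is in Appendix C.

### 4.4 Gaussian Initialization

For a fixed network, each event above is a function of $(\xi,W)$. Starting both teacher and student from a standard Gaussian therefore changes its probability by at most the total variation distance between that law and $p_0$. By Pinsker's inequality and convexity of relative entropy, this distance is at most
$$\tfrac12\big(\alpha(0)^2\,\mathbb E|X|^2+d\,\alpha(0)^4\big)^{1/2}.$$
It is below $\eta$ once $T\ge C\log(2(d+\mathbb E|X|^2)/\eta)$. In Theorem 5(a), this choice of $T$ costs no extra steps.

For fixed $T$ and any $\nu$, the Gaussian law is absolutely continuous with respect to $p_0$. So the rates in Corollary 4 and Theorem 5(a) also hold from a Gaussian start, after decreasing $\eta$ by an amount that does not depend on the partition.

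## 5 Conclusion

Sig-DEG can follow a diffusion teacher to zero noise at the best order its features allow, for all finite log-concave mixtures. It loses arbitrarily little in the exponent for rectifiable data. For log-concave data with bounded covariance, the number of steps needed for a given per-coordinate accuracy is independent of the dimension.

**Limitations & Future Work.** As in [9], these are expressivity results, and they do not bound network size or training cost. Theorems 3 and 5 concern the exact score, while Theorem 1 also covers learned teachers. The dependence on $K$ and $\eta$, and on $d$ in Corollary 4(b), is not claimed to be sharp. For laws where $V(\tau)$ grows like $\log\tau$, Theorem 3 gives an exponent below $3/2$.

## References

[1] A. Aghapour, E. Bayraktar, Z. Zhang. Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models. arXiv:2601.21943.

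[2] L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

[3] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

[4] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[5] T. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.

[6] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

[7] S. Ellinger, T. Müller-Gronbach, L. Yaroslavtseva. Sharp lower error bounds for strong approximation of SDEs with a drift coefficient of Hölder or Sobolev regularity using a Weierstraß scale. arXiv:2504.20728.

[8] J. Foster, T. Lyons, H. Oberhauser. An optimal polynomial approximation of Brownian motion. *SIAM J. Numer. Anal.*, 2020.

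[9] W. Ge, L. Jiang, et al. Sig-DEG for distillation: making diffusion models faster and lighter. arXiv:2508.16939.

[10] Q. Guan. A note on Bourgain's slicing problem. arXiv:2412.09075.

[11] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. arXiv:2412.15044.

[12] P. Kloeden, E. Platen. *Numerical Solution of Stochastic Differential Equations*. Springer, 1992.

[13] G. Li, C. Cai, Y. Wei. Dimension-free convergence of diffusion models for approximate Gaussian mixtures. arXiv:2504.05300.

[14] S. McCallum, Z. Blasingame, T. Herschell, N. Rindtorff, A. Tong, J. Foster. Strong stochastic flow maps. arXiv:2606.01086.

[15] D. Mikulincer, Y. Shenfeld. The Brownian transport map. *Probab. Theory Related Fields*, 2024.

[16] T. Müller-Gronbach, L. Yaroslavtseva. Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise. *Ann. Appl. Probab.*, 2023.

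[17] Z. Pan, P. Potaptchik, W. Yao, M. Albergo, J. Pidstrigach. Itô maps for any-step SDEs. arXiv:2606.11156.

[18] E. Pfarr, R. Timofte, F. Werner. Stochastic sampling for generative diffusion models: from Euler–Maruyama to higher-order schemes. arXiv:2601.18425.

[19] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[20] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[21] A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065.

[22] M. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 1953.

## Appendix A. Preliminary Estimates

### A.1 Resampling the Residual

Knowing $PS$ is equivalent to knowing the Wiener integrals of all functions that are affine on each cell. Let $Q$ be the orthogonal projection of $L^2[0,T]$ onto the complement of these functions. Write $W=W^P+W^Q$, where $W^P=\mathbb E[W\mid PS]$.

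The increments of $W^P$ on $I_i$ depend only on $PS_i$. The residual $W^Q$ is independent of $(\xi,PS)$, and $\int k\,dW^Q=\int Qk\,dW$ for deterministic $k$. Let $\rho$ be an independent copy of $W^Q$, and let $Y'$ be the teacher started at $\xi$ and driven by $W^P+\rho$. Given $(\xi,PS)$, the sequences $Y$ and $Y'$ are independent and identically distributed.

**Lemma 6.**

**(a)** *If $\mathbb P(|Y-Y'|_\gamma\ge\varepsilon)<\eta$, then some Sig-DEG has $\mathbb P(|Y-Z|_\gamma\ge\varepsilon)<\eta$.*

**(b)** *For every measurable function $\widehat Y$ of $(\xi,PS)$,*
$$\mathbb P(|Y-Y'|_\gamma\ge2\varepsilon)\le2\,\mathbb P(|Y-\widehat Y|_\gamma\ge\varepsilon).$$

*Proof.* Part (b) follows from the triangle inequality, since $(Y,\widehat Y)$ and $(Y',\widehat Y)$ have the same law.

For (a), Fubini's theorem gives a deterministic path $\rho_0$ such that the sequence $Z$ driven by $W^P+\rho_0$ satisfies $\mathbb P(|Y-Z|_\gamma\ge\varepsilon)<\eta$. This sequence has the form $Z_{i+1}=F_i(Z_i,PS_i)$ with Borel maps $F_i$. Since $[\varepsilon,\infty)$ is closed, the strict inequality survives any perturbation of $Z$ that is small enough in probability.

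We make the maps continuous one at a time, from last to first. Suppose $F_{i+1},\dots,F_{N-1}$ are continuous. Approximate $F_i$ by continuous maps, in probability under the law of $(Z_i,PS_i)$. Earlier states are unchanged, and later states converge in probability by continuity. So the inequality can be preserved.

Once all maps are continuous, extend $(z,s_i,p)\mapsto F_i(z,p)-z$ by linear interpolation in time. Approximate this extension locally uniformly by networks. The resulting rollouts converge pointwise, and one of them satisfies the inequality. ∎

Theorem 1 follows by applying (b) and then (a).

### A.2 Linearization

Consider $dy=\mu(s,y)ds+\sigma(s)dW$ on a compact time interval. Assume that $\sigma\in C^1$, that $\mu$ and $\nabla\mu$ are continuous, and that $\mu$ has linear growth. For $\varphi\in[0,\pi/2]$, let $y^\varphi$ be the solution driven by
$$W^\varphi=W^P+\cos\varphi\,W^Q+\sin\varphi\,\rho,$$
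and put $e^\varphi=\partial_\varphi y^\varphi$. The derivative exists pathwise, because subtracting the noise leaves an ordinary differential equation. Thus
$$y'-y=\int_0^{\pi/2}e^\varphi\,d\varphi . \tag{5}$$

By rotation invariance, $(\xi,W^\varphi,\partial_\varphi W^\varphi)$ has the law of $(\xi,W,\rho)$ for every $\varphi$. All expectations at a fixed $\varphi$ can therefore be computed at $\varphi=0$, where we drop the superscript.

Let $M_{u,s}$ be the propagator of $\dot x=\nabla\mu(s,y_s)x$. Put $M_i=M_{s_i,s_{i+1}}$ and $e_i=e_{s_i}$. Then
$$e_s=\int_0^sM_{u,s}\sigma(u)\,d\rho_u,\qquad e_{i+1}=M_ie_i+\zeta_i,\qquad \zeta_i=\int_{I_i}M_{u,s_{i+1}}\sigma(u)\,d\rho_u . \tag{6}$$
Given $(\xi,W)$, the $\zeta_i$ are independent centred Gaussian vectors.

Let $\|\cdot\|_*$ be either the operator or the Hilbert–Schmidt norm, and write
$$[\zeta]_*=\big\|\operatorname{Cov}(\zeta\mid\xi,W)^{1/2}\big\|_* .$$
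For a $(\xi,W)$-measurable $C^1$ matrix kernel $k$, and any such matrix $k_0$ that is constant in time,
$$\Big[\int_{I_i}k\,d\rho\Big]_*^2\le\min\Big\{\int_{I_i}\|k\|_*^2\,ds,\ \ h_i^2\int_{I_i}\|\dot k-k_0\|_*^2\,ds\Big\}. \tag{7}$$
Indeed, the conditional variance in a direction $x$ is the squared $L^2(I_i)$-distance from $k^\top x$ to the affine functions. Compare with $0$ and with $(k(s_i)+(s-s_i)k_0)^\top x$. Then take the supremum over unit vectors, or sum over an orthonormal basis. The first bound also holds for piecewise $C^1$ kernels.

**Lemma 7.** *Let $x_0=0$ and $x_{i+1}=C_ix_i+z_i$, where the matrices $C_i$ are deterministic with $\|C_i\|\le1$, and the $z_i$ are independent and centred. Then $\mathbb E\max_i|x_i|^2\le4\sum_i\mathbb E|z_i|^2$.*

*Proof.* Define $u_0=0$ and
$$u_{i+1}=\big(|C_ix_i+z_i|^2+u_i^2-|C_ix_i|^2\big)^{1/2}.$$
By induction, $u_i\ge|x_i|$. As a function of $z_i$, the quantity $u_{i+1}$ is convex and equals $u_i$ at zero. So $(u_i)$ is a submartingale. Also $\mathbb Eu_{i+1}^2=\mathbb Eu_i^2+\mathbb E|z_i|^2$. Apply Doob's inequality. ∎

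*Proof of Proposition 2.* Constants in this proof depend on the equation. The kernel of $\zeta_i$ has derivative $M_{u,s_{i+1}}\big(\dot\sigma I-\sigma\nabla\mu(u,Y_u)\big)$. Take $k_0$ to be the value of the bracket at $s_i$. Since $\mathbb E|Y_u-Y_i|^2\lesssim h_i$, we have $\mathbb E|\dot k-k_0|^2\lesssim h_i$. By (7), $\mathbb E|\zeta_i|^2\lesssim h_i^4$.

Applying Lemma 7 conditionally to $\exp(-Ls_i)e_i$ gives $\mathbb E\max_i|e_i|^2\lesssim\delta^3$. Conclude with (5), Chebyshev's inequality and Lemma 6(a). ∎

### A.3 Local Error for the Diffusion Teacher

From now on we apply Section A.2 to $y=\theta$, with drift $g^2m$ and $\sigma=g$, and we index by $t$. Then
$$\|M_{t,t'}\|\le\exp\int_t^{t'}\|A_u\|\,du,\qquad M_{t,t'}-I=\int_t^{t'}M_{u,t'}A_u\,du. \tag{8}$$
Split $\zeta_i=\zeta_i^{\rm lin}+\zeta_i^{\rm nl}$, where $\zeta_i^{\rm lin}=\int_{I_i}g\,d\rho$. Write $\int_i$ for integration over $[t_i,t_{i+1}]$.

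**Lemma 8.** *Suppose $\Delta_i\le12$. Put $L_i=\sup_{t_i\le t\le t'\le t_{i+1}}\|M_{t,t'}\|$ and $a_i=\int_i\|A_t\|_*\,dt$. Then $\zeta_i^{\rm lin}$ has independent coordinates with a common variance $\lesssim t_i\Delta_i^5$, and*
$$[\zeta_i^{\rm nl}]_*^2\lesssim L_i^2t_i^2\Delta_i^2\int_i\Big(a_i^2\big(\|A_t\|+t^{-1}\big)^2+\|A_t-A_{t_i}\|_*^2+\Delta_i^2\|A_t\|_*^2\Big)dt . \tag{9}$$
*Moreover, for $t\in[t_i,t_{i+1}]$,*
$$\mathbb E\|A_t-A_{t_i}\|_*^2\le2\int_i\mathbb E|S_u|^2\,du+2\,\mathbb E\Big(\int_i\|A_u^2\|_*\,du\Big)^2. \tag{10}$$

*Proof.* On the cell, $t$ and $g$ vary by bounded factors. From $\dot t=g^2=\beta t(1+t)$ we get
$$h_i\asymp\frac{\Delta_i}{1+t},\qquad h_ig^2\asymp t\Delta_i,\qquad|\dot g|\lesssim(1+t)g\asymp\frac{g^3}t,\qquad|\ddot g|\lesssim(1+t)^2g .$$
By (7), the variance of each coordinate of $\zeta_i^{\rm lin}$ is at most $h_i^5\sup|\ddot g|^2\lesssim t_i\Delta_i^5$.

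The kernel of $\zeta_i^{\rm nl}$ is $k=(M-I)g$, where $M=M_{t,t_{i+1}}$. With $k_0=-g(s_i)^3A_{t_i}$,
$$\dot k-k_0=(M-I)(\dot gI-g^3A_t)-g^3(A_t-A_{t_i})-\big(g^3-g(s_i)^3\big)A_{t_i}.$$
We have $\|M-I\|_*\le L_ia_i$ by (8), and $|g^3-g(s_i)^3|\lesssim\Delta_ig^3$. Substitute in (7) and use $h_i^2g^6\,ds\asymp t_i^2\Delta_i^2\,dt$. This proves (9). Inequality (10) follows from (2) and the Itô isometry. ∎

## Appendix B. Universality for Arbitrary Data

### B.1 Proof of Theorem 3

Put $\chi=\Gamma T\delta^{1/2}\tau^{1/6}$. The hypothesis gives $\chi\le\sqrt c\,\eta e^{-v}$. For small $c$, this implies $\chi\le1$ and $\tau\le\delta^{-3}$.

Let $t_*=t_{i_*}$ be the last node not exceeding $\tau$. Then $t_*\ge e^{-2}\tau$, by the grading. Write $V_*=V(t_*)$. By (8),
$$\|M_{t,t'}\|\le\frac{n(t')}{n(t)}\exp\big(V(t')-V(t)\big). \tag{11}$$

**Step 1: the linearized error.** Use Lemma 8 with the operator norm on the cells $i<i_*$. By the definition of $\Gamma$, we have $\|a_i\|_{L^4}\le\Gamma^{1/2}\Delta_i$. Together with Cauchy–Schwarz and (10), this shows that the integrand of (9) has expectation $\lesssim\Gamma^2\Delta_i/t_i^2$. Hence $[\zeta_i]_{\rm op}\le L_i\omega_i$, where $\omega_i$ is $(\xi,W)$-measurable and $\mathbb E\omega_i^2\lesssim\Gamma^2t_i\Delta_i^4$.

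Set $\Omega^2=\sum_{i<i_*}\omega_i^2/n(t_i)^2$. Then
$$\mathbb E\Omega^2\lesssim\Gamma^2\delta^3\sum_{i<i_*}\Delta_i(1+t_i)^{-5/8}\lesssim\Gamma^2T\delta^3. \tag{12}$$

Let $x_i=\exp(-V(t_i))\,e_i/n(t_i)$. By (6) and (11), given $(\xi,W)$ this sequence satisfies a recursion as in Lemma 7, with $[z_i]_{\rm op}\le\omega_i/n(t_i)$. Therefore
$$[x_i]_{\rm op}\le\Omega\quad(i\le i_*),\qquad\mathbb E\max_{i\le i_*}|x_i|^2\le4d\,\mathbb E\Omega^2. \tag{13}$$
Between nodes, (6), (11) and the first bound in (7) give
$$\exp(-V_*)\,[e_t]_{\rm op}\lesssim n(t)\Omega+\sqrt{t\Delta_i},\qquad t\in[t_i,t_{i+1}],\ i<i_*. \tag{14}$$

**Step 2: control along the whole rotation.** To use (5), we need to bound $V_*^\varphi$ for all $\varphi$ simultaneously. The map $\varphi\mapsto V_*^\varphi$ is Lipschitz, and almost everywhere
$$|\partial_\varphi V_*^\varphi|\le\int_{t_0}^{t_*}|S_t^\varphi e_t^\varphi|\,dt .$$
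Also $\mathbb E\big[|S_te_t|\mid\xi,W\big]\le|S_t|\,[e_t]_{\rm op}$, with no factor of $d$. By (14), Cauchy–Schwarz and (12),
$$\begin{aligned}
\mathbb E\sup_\varphi\big|\exp(-V_*^\varphi)-\exp(-V_*)\big|
&\lesssim\Gamma\int_{t_0}^{\tau}\Big(\|\Omega\|_{L^2}\sqrt{1+t}+\sqrt\delta\,(1+t)^{1/16}\Big)\frac{dt}t\\
&\lesssim\Gamma^2\sqrt T\,\delta^{3/2}(T+\sqrt\tau)+\Gamma\sqrt\delta\,(T+\tau^{1/16})\\
&\lesssim\chi^3+\chi .
\end{aligned}$$
For small $c$, Markov's inequality shows that this supremum is at most $e^{-v}/2$ with probability at least $1-\eta/8$. Thus, with probability at least $1-5\eta/8$, we have $\exp(V_*^\varphi)\le2e^v$ for every $\varphi$.

On this event, (5) gives
$$\max_{i\le i_*}|Y_i-Y_i'|\le2e^v\int_0^{\pi/2}\max_{i\le i_*}|x_i^\varphi|\,d\varphi .$$
By (12) and (13), the right side has expectation $\lesssim e^v\chi^3\sqrt{d/\tau}\lesssim\eta\sqrt{d/\tau}$. So it is at most $C\sqrt{d/\tau}$ outside a further event of probability $\eta/8$.

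**Step 3: the remaining nodes.** We have $Y=\alpha\theta_t/t$ and $\alpha(s_{i_*})\gtrsim1$. The process $\theta_t/t-X$ is a Brownian motion in the time variable $1/t$. Hence
$$O=\sup_{t\ge t_*}|\theta_t/t-\theta_{t_*}/t_*|$$
satisfies $\mathbb EO^2\lesssim d/\tau$. The same holds for the corresponding variable $O'$ of $Y'$. For $i\ge i_*$, including $i=N$,
$$|Y_i-Y'_i|\le C|Y_{i_*}-Y'_{i_*}|+O+O'.$$
Chebyshev's inequality bounds $O+O'$ by $C\sqrt{d/(\eta\tau)}$ outside an event of probability $\eta/8$.

The total failure probability is at most $7\eta/8$, so Lemma 6(a) proves the first claim. Choosing $\tau=(cR^{-2}/\delta)^3$ gives (3). ∎

### B.2 Proof of Corollary 4

We will use
$$\frac1{1+t}\le\frac{n'}n\le\frac1t,\qquad\int_{t_0}^\infty\Big(\frac1t-\frac{n'}n\Big)dt=\log\frac1{\alpha(0)}. \tag{15}$$

**Bounding $V$ for mixtures.** Let the mixture weights be $\pi_j>0$. The posterior is a mixture of the component posteriors, with weights $\ell_j$, means $m^j$ and covariances $A^j$. Put $D_t=\sum_j\ell_j|m^j-m|^2$. The law of total covariance gives
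$$\|A_t\|\le\max_j\|A^j\|+D_t .$$

By Itô's formula, $d\ell_j=\ell_j\langle m^j-m,dB\rangle$. So the entropy $-\sum_j\ell_j\log\ell_j$, which lies in $[0,\log K]$, has drift $-D_t/2$. After any stopping time, the remaining integral of $D$ therefore has conditional expectation at most $2\log K$. For $K\ge2$, apply Markov's inequality each time the integral gains $4\log K$. This gives
$$\mathbb P\Big(\int_{t_0}^\infty D_t\,dt>4k\log K\Big)\le2^{-k},\qquad k\in\mathbb N.$$
For $K=1$ we have $D=0$.

In case (a), $A^j=\Sigma_j(I+t\Sigma_j)^{-1}\preceq I/(1+t)$. By (15), the value $v=4\lceil\log_2(2/\eta)\rceil\log K$ works for all $\tau$.

In case (b), the Brascamp–Lieb inequality [4] gives $A^j\preceq I/t$. It then suffices to add $\log(1/\alpha(0))$ to $v$. Since $\Gamma\lesssim d^2$, this proves (b).

**Bounding $\Gamma$ for Gaussian mixtures.** To finish (a), we show that $\Gamma^2\lesssim K$. Fix $t$ and put
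$$J_{jk}=\sqrt t\,|m^j-m^k|+t|A^j-A^k| .$$
The third cumulant $S$ is the $\ell$-average over $j$ of $(m^j-m)^{\otimes3}$ plus three index permutations of $(m^j-m)\otimes(A^j-\sum_k\ell_kA^k)$. By Jensen's inequality,
$$\|tA_t\|^4+t^3|S_t|^2\lesssim1+\sum_{j,k}\ell_j\ell_kJ_{jk}^8. \tag{16}$$

Under component $j$, the variable $y=\theta_t/\sqrt t$ has a Gaussian density $q_j$, with some mean $y_j$ and precision $P_j=(I+t\Sigma_j)^{-1}\preceq I$. We have
$$\sqrt t\,m^j=y-P_j(y-y_j),\qquad tA^j=I-P_j .$$
Since $\ell_j\ell_k\le\sqrt{\ell_j\ell_k}$,
$$\mathbb E[\ell_j\ell_kJ_{jk}^8]\le\sqrt{\pi_j\pi_k}\int\sqrt{q_jq_k}\,J_{jk}^8\,dy. \tag{17}$$

Put $P=\frac12(P_j+P_k)$ and $E=\frac12P^{-1/2}(P_j-P_k)P^{-1/2}$. Completing the square shows that $\sqrt{q_jq_k}$ equals $\exp(-b_1-b_2)$ times a Gaussian density with precision $P$ and some mean $\bar y$, where
$$b_1=\tfrac14\sum_{l=j,k}|P_l^{1/2}(\bar y-y_l)|^2,\qquad b_2=-\tfrac14\log\det(I-E^2)\ge\tfrac14|E|^2 .$$
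Under this density, $\sqrt t(m^j-m^k)$ is Gaussian. Its mean has squared norm at most $8b_1$. Its covariance has trace $|(P_j-P_k)P^{-1/2}|^2\le4|E|^2\le16b_2$. Likewise, $t^2|A^j-A^k|^2\le16b_2$.

By equivalence of Gaussian moments, the integral in (17) is at most $C(b_1+b_2)^4\exp(-b_1-b_2)\le C$. Since $\sum_{j,k}\sqrt{\pi_j\pi_k}\le K$, inequality (16) gives $\Gamma^2\lesssim K$. This proves (a).

**Rectifiable laws.** We use two standard facts [2, Theorems 2.83 and 2.22].

- At $\nu_k$-almost every $x$, the measures $u^{-k}\nu_k(x+u\,\cdot)$ converge vaguely, as $u\downarrow0$, to a positive multiple of $\mathcal H^k$ on a $k$-plane $\Pi_x$.
- A finite measure singular to $\nu_k$ has zero density relative to $\nu_k$ at $\nu_k$-almost every point.

The $\nu_k$ are mutually singular, so the first fact remains true with $\nu(x+u\,\cdot)$ in place of $\nu_k(x+u\,\cdot)$. At such a point, we also have $\nu(B(x,u))\le C_xu^k$ for all $u>0$.

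Represent $\theta_t$ in law as $tX+\sqrt t\,G$. Given $X=x$ and $G=z$, the matrix $tA_t$ is the covariance of the law proportional to
$$e^{-|y-z|^2/2}\,\nu(x+t^{-1/2}dy).$$
Vague convergence and the growth bound show that this covariance tends to the orthogonal projection onto $\Pi_x$. Since $\|tA_t\|$ is bounded in $L^4$, we get $\mathbb E(\|tA_t\|-1)_+\to0$. By (15), $\mathbb EV(\tau)=o(\log\tau)$.

We may assume $a<1$. Take $\tau=\delta^{-3+a}$ and $v=2\mathbb EV(\tau)/\eta$. Then $R=\Gamma Te^v/\eta=\delta^{-o(1)}$, so Theorem 3 applies for small $\delta$. It gives error $C\sqrt{d/\eta}\,\delta^{3/2-a/2}$, which is eventually below $\delta^{3/2-a}$. This proves (c). ∎

## Appendix C. Sharp Rate for Log-Concave Data

### C.1 Proof of Theorem 5(a)

The Brascamp–Lieb inequality gives $A_t\preceq I/t$. Hence $\|M_{t,t'}\|\le t'/t$. Define $F(t)=\mathbb E|A_t|^2$ for all $t>0$ through the observation $tX+\bar B_t$. Since $A_t$ has rank at most $r$, we have $F(t)\le r/t^2$.

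For small $t$ we use the following result.

**Guan's bound** ([10, Lemma 2.1], as stated in [11, Lemma 2.3]). *For a centred log-concave law on $\mathbb R^r$ with identity covariance, $\mathbb E\operatorname{tr}A_t^2\le Cr$ for all $t>0$, where $C$ is universal.*

**Lemma 9.** *With $w(t)=t^{1/8}+t^{-1/8}$, we have $\int_0^tF\lesssim rt$ and $\int_0^\infty w^5F\lesssim r$.*

*Proof.* By (2), $\int_0^tF=\mathbb E|m_t-\mathbb EX|^2$. Write $X=\mathbb EX+\Lambda\tilde X$, where $\tilde X$ is isotropic and log-concave in $\mathbb R^r$ and $\|\Lambda\|\le1$.

The observation of $X$ can be obtained from that of $\tilde X$: apply $\Lambda$, translate, and add independent Gaussian noise of covariance $t(I-\Lambda\Lambda^\top)$. Conditional Jensen's inequality and Guan's bound then give
$$\mathbb E|m_t-\mathbb EX|^2\le\mathbb E|\tilde m_t|^2\le Crt .$$
For the second claim, sum this bound over dyadic intervals in $(0,1]$, and use $F\le r/t^2$ on $[1,\infty)$. ∎

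We keep the indexing of (4), with empty cells contributing zero. On the interior cells $1\le i\le N-2$,
$$\Delta_i\le8\log4<12,\qquad\Delta_i\lesssim\frac1i+\frac1{N-i}\lesssim\frac{w(t)}N\quad\text{for }t\text{ in a nonempty cell}. \tag{18}$$
In particular, $L_i\lesssim1$ there. If the first cell is nonempty, then $t_1=(N-1)^{-8}$.

Put $e_i^{\rm lin}=\sum_{j<i}\zeta_j^{\rm lin}$ and $f_i=(e_i-e_i^{\rm lin})/t_i$. For $i\le N-2$, (6) gives
$$f_{i+1}=\frac{t_i}{t_{i+1}}M_if_i+\frac{(M_i-I)e_i^{\rm lin}}{t_{i+1}}+\frac{\zeta_i^{\rm nl}}{t_{i+1}}. \tag{19}$$
The matrix multiplying $f_i$ is a contraction. We bound $e^{\rm lin}$ and the two forcing terms in turn.

**The linear part.** By (7), each coordinate of $\zeta_0^{\rm lin}$ has variance $\lesssim N^{-8}$. By Lemma 8 and (18), the coordinates of $e_i^{\rm lin}$ therefore have variance
$$\lesssim N^{-8}+N^{-4}\int_0^{t_i}w^4\lesssim N^{-4}t_iw(t_i)^4,\qquad 1\le i\le N-1 .$$
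Lemma 7 gives
$$\mathbb E\max_{i<N}\frac{|e_i^{\rm lin}|^2}{(1+t_i)^2}\lesssim dN^{-8}+dN^{-4}\int_0^\infty\frac{w^4}{(1+t)^2}\,dt\lesssim dN^{-4}. \tag{20}$$

**The first forcing term.** The vector $e_i^{\rm lin}$ is independent of $M_i$ and has scalar covariance. On interior cells, $|M_i-I|\lesssim\int_i|A_t|\,dt$, while $e_0^{\rm lin}=0$. Hence
$$\begin{aligned}
\sum_{i\le N-2}\frac{\|(M_i-I)e_i^{\rm lin}\|_{L^2}}{t_{i+1}}
&\lesssim N^{-2}\int_0^\infty w^2\sqrt{F/t}\,dt\\
&\le N^{-2}\Big(\int_0^\infty w^5F\Big)^{1/2}\Big(\int_0^\infty\frac{dt}{tw}\Big)^{1/2}\lesssim\sqrt r\,N^{-2}.
\end{aligned}\tag{21}$$

**The second forcing term.** On a nonempty first cell, (7), (8) and Hardy's inequality give
$$\frac{\mathbb E|\zeta_0^{\rm nl}|^2}{t_1^2}\le\mathbb E\int_{t_0}^{t_1}\Big(\int_t^{t_1}|A_u|\frac{du}u\Big)^2dt\le4\int_0^{t_1}F\lesssim rN^{-8}.$$

On interior cells, use Lemma 8 with the Hilbert–Schmidt norm. Here $\|A_t\|\le1/t$, $|A_t^2|\le|A_t|/t$, and $\mathbb Ea_i^2\lesssim t_i\Delta_i\int_iF$. So (9) and (10) yield
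$$\frac{\mathbb E|\zeta_i^{\rm nl}|^2}{t_{i+1}^2}\lesssim\Delta_i^3\int_i\big(t\,\mathbb E|S_t|^2+F\big)dt\lesssim N^{-3}\int_iw^3\big(t\,\mathbb E|S_t|^2+F\big)dt .$$

By (2), $F'=\mathbb E|S_t|^2-2\,\mathbb E\operatorname{tr}A_t^3$. Thus $t\,\mathbb E|S_t|^2\le tF'+2F$. The function $tw^3$ is increasing and $t_{N-1}\ge1$, so integration by parts gives
$$\int_{t_1}^{t_{N-1}}tw^3F'\,dt\le(tw^3F)(t_{N-1})\lesssim r .$$
Summing over the cells and using Lemma 9, we obtain
$$\sum_{i\le N-2}\frac{\mathbb E|\zeta_i^{\rm nl}|^2}{t_{i+1}^2}\lesssim rN^{-3}. \tag{22}$$

**Conclusion.** By linearity, split the solution of (19) according to its two forcing terms. Bound the first part by the triangle inequality and (21). Bound the second by Lemma 7, conditionally on $(\xi,W)$, and (22). This gives
$$\Big\|\max_{i<N}|f_i|\Big\|_{L^2}\lesssim\sqrt r\,N^{-3/2}.$$

Since $\alpha Y=\theta_t/(1+t)$, this bound, (20) and (5) control all nodes $i<N$. For the last node, $\|X-\theta_t/t\|_{L^2}=\sqrt{d/t}\lesssim\sqrt d\,N^{-4}$ at $t=t_{N-1}\ge1$, and likewise for $Y'$. Altogether,
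$$\Big\|\max_i\alpha(s_i)|Y_i-Y_i'|\Big\|_{L^2}\lesssim\sqrt r\,N^{-3/2}+\sqrt d\,N^{-2}. \tag{23}$$
Chebyshev's inequality and Lemma 6(a) complete the proof. ∎

### C.2 Proof of Theorem 5(b)

Add the nodes (4) to the given partition. The old features are functions of the new ones, so it suffices to treat this refinement, which has at most $2N$ cells. Write $X'=Y'_T$.

First let $d=1$. The quantity $\mathbb E|X-X'|^2=2\,\mathbb E\operatorname{Var}(X\mid\xi,PS)$ does not increase under refinement. Hence (23) gives
$$\|X-X'\|_{L^2}\lesssim N^{-3/2}. \tag{24}$$

The posterior is a Gaussian truncated to a half-line. Its mean is
$$m(t,\theta)=\frac{\theta-1}t+\frac1{\sqrt t}H\Big(\frac{1-\theta}{\sqrt t}\Big),$$
where $H$ is the hazard rate of the standard normal law. Sampford [22] proved that $H''>0$, so $S>0$.

For $t\in[1,2]$, the posterior is log-concave with variance at most one. Its cumulants of any fixed order at least two are therefore uniformly bounded. Its log-partition function $\phi$ satisfies $\partial_t\phi=-\frac12(\phi''+\phi'^2)$, and Itô's formula gives
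$$dS_t=\phi^{(4)}\,dB_t-3A_tS_t\,dt .$$
It follows that $b(t)=\mathbb E[A_tS_t]$ is Lipschitz and bounded below by a positive constant on $[1,2]$, and that $(\mathbb ES_t)'=-3b(t)$.

**One unobserved statistic.** Let $J=[a,a+h]\subset[1,2]$ contain no node $t_i$ in its interior. Choose a polynomial $q$ of degree at most three such that

- $\int_Jq^2\,dt=1$ and $\int_Jq\,dt=0$;
- the function $s\mapsto(q\mathbf 1_J)(t(s))\,g(s)$ is orthogonal to $1$ and $s$ in $L^2(ds)$.

This is possible because there are only three linear constraints. Put $\bar q(t)=\int_a^tq$ and $U_t=\int_a^tq\,dB$. Then $U_{a+h}$ is a standard Gaussian function of $W^Q$. Define
$$\psi_J=U_{a+h}^2-1=2\int_JqU\,dB .$$

By (2) and the Itô isometry, $\mathbb E[X\psi_J]=2\int_Jq\,\mathbb E[A_tU_t]\,dt$. The product rule gives
$$\mathbb E[A_tU_t]'=q\,\mathbb ES_t-\mathbb E[A_t^2U_t],\qquad\mathbb E[A_t^2U_t]'=2qb+O(1).$$
In particular, $\mathbb E[A_t^2U_t]=2b(a)\bar q(t)+O(h)$. The function $\bar q$ vanishes at both ends of $J$, and $|\bar q|\le\sqrt h$. Integrating by parts twice,
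$$\mathbb E[X\psi_J]=-3\int_J\bar q^{\,2}b+2\int_J\bar q\,\mathbb E[A_t^2U_t]=b(a)\int_J\bar q^{\,2}+O(h^{5/2}).$$
Equivalence of norms on polynomials of degree at most four, after rescaling $J$, gives $\int_J\bar q^{\,2}\ge ch^2$. Thus $\mathbb E[X\psi_J]\ge ch^2$ for all sufficiently small $h$.

**Summing the statistics.** Divide $[1,2]$ into $kN$ equal intervals, where $k\ge3$ is a sufficiently large constant. At least $N$ of them have no interior node. Over $N$ such intervals, put $\Psi=N^{-1/2}\sum_J\psi_J$.

The $\psi_J$ are independent centred $\chi^2_1$ variables, so $\|\Psi\|_{L^4}\le C$. Also $\Psi$ is independent of $X'$. For every $u>0$, Hölder's inequality and (24) give
$$cN^{-3/2}\le\mathbb E[(X-X')\Psi]\le Cu+CN^{-3/2}\,\mathbb P(|X-X'|\ge u)^{1/4}.$$
Hence $\mathbb P(|X-X'|\ge c'N^{-3/2})\ge p$ for some constants $c',p>0$.

In dimension $d$, the teacher acts coordinatewise, so this bound holds for every coordinate. The fraction of coordinates with $|X^j-X'^j|\ge c'N^{-3/2}$ has mean at least $p$. It is therefore at least $p/2$ with probability at least $p/2$. On that event,
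$$|X-X'|\ge c'\sqrt{pd/2}\;N^{-3/2}.$$
Lemma 6(b), with weight only on the last node, completes the proof. ∎
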